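\documentclass[journal,onecolumn,12pt]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,cite}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\poly}{\mathrm{poly}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\title{Near-optimal commitment in stochastic Stackelberg games with few types and leader actions: smoothed polynomial time for one follower, NP-hardness for two}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study stochastic Stackelberg games in which the leader commits to a history-dependent strategy, actions are public, and each player has a private controlled Markov type whose transitions do not depend on the other's type. For one follower, we give a backward recursion with no equilibrium condition at any stage, whose values converge to the strong and the weak Stackelberg value. It yields an algorithm whose output is certified to earn the strong value up to $\eps$ against every exact best response. Suppose the numbers of types and of leader actions are fixed, and the follower's rewards carry independent uniform noise of width $\rho$. With probability $1-\alpha$, the algorithm then solves the perturbed game in time polynomial in its size, the horizon, $1/\eps$, $1/\rho$ and $1/\alpha$. The same holds for an infinite discounted horizon, with the effective horizon in place of the horizon. Approximating the value is NP-hard without the noise. It is NP-hard even with inverse-polynomial noise if either type set or the leader's action set is unbounded, or if there are two followers who play a subgame-perfect equilibrium.
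\end{abstract}

\section{Introduction}
Stackelberg games are the standard model for allocating security resources against an adversary who can study the defender's policy~\cite{Ta11}. A leader announces a randomized strategy and a follower replies optimally. For a one-shot game with known payoffs, the best announcement is found by linear programming~\cite{CoSa06}.

When the players meet repeatedly and hold private information, the leader's actions both disclose her information and screen the follower's. Her strategy then has exponentially many parameters in the horizon. Vasal~\cite{Va20} proposed a sequential decomposition for such games, with the common belief on the types as the state. That theorem leaves three problems open. It assumes that a fixed-point equation can be solved at every belief. It has no error or running-time bound for a finite implementation. It also re-optimizes for the leader at every date, while an optimal commitment may require her to keep a promise that she would later prefer to break. Section~\ref{sec:example} shows that this happens in the security example of~\cite{Va20}.

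Other approaches restrict the information or relax the follower's rationality. Commitment in games with a public state is studied in~\cite{Le12}, and stationary equilibria of such games need not exist~\cite{Bu19}. Dibangoye et al.~\cite{Di25} give a dynamic program for a public state and unobserved actions; its states are sets of distributions over histories. Zhang and Conitzer~\cite{ZhCo21} treat an agent with a private Markov state by a linear program that is exponential in the horizon. Bernasconi et al.~\cite{Be23} compute approximately persuasive signaling schemes in Markov decision processes. Arunachaleswaran et al.~\cite{Ar25} treat repeated games with a static follower type; in their scheme for unrestricted commitment the follower picks the $\eps$-best response that the leader likes most. The closest result to ours is that of Gan et al.~\cite{Ga23}. Their algorithm has exact incentives and is polynomial in all parameters, but it uses communication and requires all private information to be revealed at the end of each period.

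In this paper private information persists on both sides, and the follower may choose any exact best response. The obstacle is that the leader's value is discontinuous in the data. Rounding an incentive constraint, however finely, can change the follower's reply and destroy the leader's payoff. We remove these constraints by tracking the follower's optimal value under two nearby reward functions. For one follower this gives a recursion that is always solvable and recovers the full commitment value in the limit (Theorem~\ref{thm:exact}). Our main result, Theorem~\ref{thm:main}, is a certified approximation algorithm that runs in smoothed polynomial time when the numbers of types and leader actions are fixed. We know of no earlier algorithm for this setting that is polynomial in the horizon and has a guarantee against exact best responses. The model of~\cite{Va20} allows several followers, and our positive results do not. Theorem~\ref{thm:hard} shows that the smoothed guarantee cannot extend to two followers, or dispense with any of the three size restrictions, unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

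Several tools are borrowed. Recursions on sets of continuation values come from~\cite{APS90}, and values indexed by a hidden type from~\cite{FePh00}. Putting such values on a grid is standard~\cite{Be23,Ga23}. Tilting the follower's objective by the leader's is Molodtsov's method~\cite{Mo76,LoMo96}; related devices are profit sharing in screening~\cite{MaPr17} and penalties in bilevel optimization~\cite{Kw24}. Ties are known to be harmless in generic bimatrix games~\cite{vSZa10}, and~\cite{GHWX23} studies the matter quantitatively. Those results do not give ours, since the normal form of a dynamic game is exponentially large and is not generic. Smoothed analysis is due to Spielman and Teng~\cite{SpTe04}, and we use the probabilistic form of~\cite{BeVo06}. It has recently been applied to deterministic zero-sum games on graphs~\cite{LoSk26,As26}.

Section~\ref{sec:model} gives the model and Section~\ref{sec:prelim} the solution concept. Section~\ref{sec:alg} contains the recursion and the main theorem, and Section~\ref{sec:inf} treats the infinite horizon. Section~\ref{sec:hard} states the hardness results, Section~\ref{sec:example} solves an example, and Section~\ref{sec:concl} concludes. The theorems are proved in the Appendices.

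\subsection{Notation}
Subscripts denote dates, and $x_{1:t}=(x_1,\dots,x_t)$. Superscripts $l$ and $f$ refer to the leader (she) and the follower (he). The probability vectors on a finite set $\cX$ form the set $\Delta(\cX)$, and $\langle\cdot,\cdot\rangle$ is the inner product. Constants in $O(\cdot)$ and $\poly(\cdot)$ are absolute.

\section{Model}
\label{sec:model}
The game is played at dates $t=1,\dots,T$ with discount factor $\delta\in(0,1]$. We allow $T=\infty$ if $\delta<1$. There is a public state $s_t\in\cS$. The leader has a private type $x_t\in\cX$ and chooses $a_t\in\cA$. Simultaneously the follower, with private type $y_t\in\cY$, chooses $b_t\in\cB$. All five sets are finite. The state $s_1$ is given, and $x_1\sim\pi_1$ and $y_1\sim\phi_1$ are independent. Given the past, $(s_{t+1},x_{t+1},y_{t+1})$ has law
\begin{equation}
Q^l(x_{t+1}|s_t,x_t,a_t,b_t)\,Q^f(s_{t+1},y_{t+1}|s_t,y_t,a_t,b_t). \label{eq:kernel}
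\end{equation}
Neither kernel depends on the other player's type. This is also the form used to prove conditional independence in~\cite[Claim~1]{Va20}. The public state is an addition to that model. It may contain the date, so time-dependent data are covered.

The public history is $h_t=(s_{1:t},a_{1:t-1},b_{1:t-1})$. Strategies are arbitrary rules $\sigma(a_t|h_t,x_{1:t})$ for the leader and $\tau(b_t|h_t,y_{1:t})$ for the follower. A reward function is an array $r\in\R^m$, where $m=|\cS||\cX||\cY||\cA||\cB|$. Put
\[
J(r;\sigma,\tau)=\E^{\sigma,\tau}\sum_{t=1}^T\delta^{t-1}r(s_t,x_t,y_t,a_t,b_t),\qquad
W(r;\sigma)=\max_\tau J(r;\sigma,\tau).
\]
The players' rewards are $R^l,R^f\in[-1,1]^m$. We use the parameters
\[
H=\Big\lceil\sum_{t=1}^T\delta^{t-1}\Big\rceil,\qquad d=|\cX||\cA|+|\cY|.
\]
In statements about algorithms, $\delta$, the priors and the kernels are rational, and $L$ is $m$ plus their total bit length. Rewards may be real numbers, whose binary digits are read on demand.

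\section{Preliminaries}
\label{sec:prelim}
\subsection{Stackelberg equilibrium}
We call $\tau$ an \emph{$\eta$-best response to $\sigma$ for $r$} if $J(r;\sigma,\tau)\ge W(r;\sigma)-\eta$. Let $BR(r;\sigma)$ be the set of exact best responses, for which $\eta=0$.

\begin{definition}
The strong and the weak Stackelberg values are
\[
V^+=\max_\sigma\max_{\tau\in BR(R^f;\sigma)}J(R^l;\sigma,\tau),\qquad
V^-=\sup_\sigma\min_{\tau\in BR(R^f;\sigma)}J(R^l;\sigma,\tau).
\]
A pair attaining $V^+$ is a strong Stackelberg equilibrium.
\end{definition}

The strategy sets are countable products of simplices, so they are compact and metrizable. The function $J$ is jointly continuous, being a locally uniform limit of polynomials. Hence $W$ is continuous, and $BR$ has nonempty values and a closed graph. It follows that $V^+$ is attained and is upper semicontinuous in $R^f$.

These definitions make sense for every $R^f\in\R^m$. Let $v(\xi)$ be the strong value when the follower's reward is replaced by $R^f+\xi R^l$.

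\begin{definition}
The condition number of the game is
\[
\kappa=\sup_{0<\lambda\le1}\frac{v(\lambda)-v(-\lambda)}{\lambda}.
\]
\end{definition}
We will see that $v$ is nondecreasing, so $\kappa\in[0,\infty]$.

\subsection{Common agent approach}
As in~\cite{NaMaTe13,Va20}, an agent who sees the public history selects a \emph{prescription} $\gamma:\cX\to\Delta(\cA)$, which the leader applies to her current type. Our agent issues no prescription to the follower and holds no belief about his type. It keeps a belief $\pi$ on the leader's type, together with the follower's optimal continuation values under two reward functions $r^1,r^2\in[-2,2]^m$. Its state is therefore a point
\[
z=(\pi,w^1,w^2)\in\cZ:=\Delta(\cX)\times[-2H,2H]^{\cY}\times[-2H,2H]^{\cY}.
\]

A \emph{plan} at $(s,z)$ consists of a prescription $\gamma$ and a successor $z_o=(\pi_o,w_o^1,w_o^2)\in\cZ$ for each public outcome $o=(a,b,s')$. Given a plan, put $\nu(x,a)=\pi(x)\gamma(a|x)$ and $p(a)=\sum_x\nu(x,a)$, and define
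\begin{align*}
f_{ab}(x')&=\sum_x\nu(x,a)Q^l(x'|s,x,a,b),\\
q^k(y,b)&=\sum_{x,a}\nu(x,a)\Big[r^k(s,x,y,a,b)+\delta\sum_{s',y'}Q^f(s',y'|s,y,a,b)\,w^k_{(a,b,s')}(y')\Big].
\end{align*}
The plan has \emph{error at most $e$} if
\begin{align}
\|p(a)\pi_o-f_{ab}\|_1&\le e&&\text{for all }o=(a,b,s'),\label{eq:bayes}\\
|w^k(y)-\max_b q^k(y,b)|&\le e&&\text{for all }y\text{ and }k=1,2.\label{eq:bellman}
\end{align}
It is \emph{exact} if $e=0$. In that case~\eqref{eq:bayes} is Bayes' rule and~\eqref{eq:bellman} is the follower's Bellman equation.

\section{Algorithm for Stackelberg equilibrium computation}
\label{sec:alg}
\subsection{Backward Recursion}
Let $T<\infty$ and fix $(r^1,r^2)$.
\begin{enumerate}
\item For every $s$, set $\cZ_{T+1}(s)=\Delta(\cX)\times\{0\}\times\{0\}$.
\item For $t=T,\dots,1$, let $\cZ_t(s)$ consist of the points $z$ that have an exact plan at $(s,z)$ with $z_{(a,b,s')}\in\cZ_{t+1}(s')$ for all $(a,b,s')$. Store one such plan for each point.
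\item Choose $z_1=(\pi_1,w^1,w^2)\in\cZ_1(s_1)$ to maximize $\langle\phi_1,w^2-w^1\rangle$.
\end{enumerate}
Step 2 solves no equation. Any $\pi$ and $\gamma$ are allowed, and once successors with the updated beliefs are chosen, \eqref{eq:bellman} simply defines $w^1$ and $w^2$.

The forward recursion starts from $z_1$. At date $t$ the leader uses the prescription stored at $(t,s_t,z_t)$, and $z_{t+1}$ is the stored successor for the outcome $(a_t,b_t,s_{t+1})$.

For $\lambda\in(0,1]$ we run the recursion on the two pairs
\begin{equation}
(R^f-\lambda R^l,\;R^f)\qquad\text{and}\qquad(R^f,\;R^f+\lambda R^l).\label{eq:pairs}
\end{equation}
Call the resulting strategies $\sigma_\lambda^-$ and $\sigma_\lambda^+$, and the maxima in step 3 $\lambda\Phi_\lambda^-$ and $\lambda\Phi_\lambda^+$.

\begin{theorem}
\label{thm:exact}
Consider any one-follower game of Section~\ref{sec:model} with $T<\infty$.
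\begin{itemize}
\item[(a)] The maximum in step 3 exists and equals the maximum, over all leader strategies, of
\[
G(\sigma):=W(r^2;\sigma)-W(r^1;\sigma).
\]
The forward recursion produces a maximizer of $G$.
\item[(b)] For all $\lambda\in(0,1]$,
\begin{equation}
v(-\lambda)\le\Phi_\lambda^-\le V^-\le V^+\le\Phi_\lambda^+\le v(\lambda),\label{eq:chain}
\end{equation}
and $\sigma_\lambda^-$ earns at least $\Phi^-_\lambda$ against every best response.
\item[(c)] As $\lambda\to0$, $\Phi_\lambda^-\to V^-$ and $\Phi_\lambda^+\to V^+$. Every limit point of $\sigma_\lambda^+$ is the leader's strategy in a strong Stackelberg equilibrium.
\end{itemize}
\end{theorem}
\begin{IEEEproof}
The proof has two parts. Appendix~\ref{app:follower} shows that the recursion describes the follower's optimal values under all commitments, which gives (a). Appendix~\ref{app:leader} recovers the leader's payoff from those values, which gives (b) and (c).
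\end{IEEEproof}

\subsection{A finite algorithm}
Let $\eps$ be the reciprocal of a positive integer. For $\lambda=1,\frac12,\frac14,\dots$ do the following.
\begin{enumerate}
\item Set $\eta=\eps\lambda/8$. Run the recursion for both pairs in~\eqref{eq:pairs} on a grid, to accuracy $\eta$ (Lemma~\ref{lem:grid} in Appendix~\ref{app:grid}). Let $\hat G^-$ and $\hat G^+$ be the computed maxima, and $\hat\sigma$ the strategy computed for the first pair.
\item Set $\underline V=(\hat G^--2\eta)/\lambda$ and $\overline V=(\hat G^++\eta)/\lambda$. If $\overline V-\underline V\le\eps$, stop and return $(\hat\sigma,\underline V,\overline V,\eta)$.
\end{enumerate}
The algorithm is deterministic and does not need to know $\kappa$. It returns $\hat\sigma$ as a finite table of plans.

\begin{theorem}
\label{thm:main}
Consider any one-follower game of Section~\ref{sec:model} with $T<\infty$.
\begin{itemize}
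\item[(a)] If the algorithm stops, then $\underline V\le V^-\le V^+\le\overline V$, and
\[
J(R^l;\hat\sigma,\tau)\ge V^+-\eps
\]
for every $\eta$-best response $\tau$ to $\hat\sigma$ for $R^f$. This includes every exact best response.
\item[(b)] It stops for every $\eps$ if and only if $V^-=V^+$. If $\kappa<\infty$, it stops with $\eta\ge\eps^2/(48(1+\kappa))$ within time
\begin{equation}
T\cdot\poly(L)\cdot\big(d|\cS|H(1+\kappa)/\eps\big)^{O(d)}.\label{eq:time}
\end{equation}
\item[(c)] Fix all data except $R^f$. Draw the entries of $R^f$ independently and uniformly from arbitrary subintervals of $[-1,1]$ of length $\rho>0$. Then
\[
\Pr(\kappa>K)\le\frac{8Hm}{\rho K}\qquad\text{for all }K>0.
\]
Hence, for $\alpha\in(0,1)$, with probability at least $1-\alpha$ the running time on the drawn game is at most $T\cdot\poly(L)\cdot\big(mH/(\eps\rho\alpha)\big)^{O(d)}$, simultaneously for all $\eps$.
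\end{itemize}
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:main}.
\end{IEEEproof}

\textbf{Remark:} Strategies with the guarantee in (a) can exist for all $\eps$ only if $V^-=V^+$. So the algorithm succeeds on every game where success at all accuracies is possible, and by (c) this includes almost every $R^f$. The kernels are not perturbed, and need not mix or have full support. The numbers of public states and follower actions do not enter the exponent. For fixed $\delta<1$, $H$ is bounded and the bound in (c) is linear in $T$.

\section{Infinite horizon case}
\label{sec:inf}
Let $T=\infty$ and $\delta<1$, so that $H=\lceil1/(1-\delta)\rceil$. Following~\cite{APS90}, call a family $(\cC(s))_{s\in\cS}$ of subsets of $\cZ$ \emph{self-generating} if every $z\in\cC(s)$ has an exact plan at $(s,z)$ with $z_{(a,b,s')}\in\cC(s')$ for all $(a,b,s')$. The union $(\cZ_\infty(s))_s$ of all such families is self-generating. We use it in place of $\cZ_t(s)$ at every date.

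\begin{theorem}
\label{thm:inf}
For $T=\infty$ and $\delta<1$, Theorems~\ref{thm:exact} and~\ref{thm:main} hold with the factor $T$ deleted from the running times. The returned strategy is implemented by a finite automaton that reads the public outcomes and issues prescriptions.
\end{theorem}
\begin{IEEEproof}
Appendices~\ref{app:follower}--\ref{app:main} treat both horizons.
\end{IEEEproof}

\section{Converse results}
\label{sec:hard}
We now show that no hypothesis of the polynomial bound can simply be dropped. In the two-follower games below, the leader has one action and the followers have no private information. The kernel $Q^l$ and the rewards depend on both followers' actions. The belief on the leader's type is then determined after every history. As in~\cite{Va20}, each follower must best respond after every history. Thus $V^+$ is the leader's largest payoff in a subgame-perfect equilibrium of the followers' game.

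\begin{theorem}
\label{thm:hard}
Let $\delta=1$ and let $T$ be written in unary. Consider these classes of games:
\begin{itemize}
\item[(a)] one follower, $|\cY|=|\cA|=1$, and $|\cX|$ unrestricted;
\item[(b)] one follower, $|\cX|=1$, $|\cA|=2$, and $|\cY|$ unrestricted;
\item[(c)] one follower, $|\cX|=2$, $|\cY|=1$, and $|\cA|$ unrestricted;
\item[(d)] one follower, $|\cX|=3$, $|\cY|=|\cA|=1$, and $|\cB|=2$;
\item[(e)] two followers with one type and two actions each, $|\cX|=5$, and $|\cA|=1$.
\end{itemize}
For each class there is a polynomial-time reduction from an NP-complete problem that outputs a game, a threshold $v_0$ and an inverse-polynomial gap $\eps$, such that $V^+\ge v_0$ on yes-instances and $V^+\le v_0-\eps$ on no-instances. In (d) and (e), $v_0=\eps=1$. In (a), (b), (c) and (e), the reduction also outputs an inverse-polynomial $\rho>0$ such that both inequalities survive every change of at most $\rho$ in each entry of the followers' rewards.
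\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:hard}.
\end{IEEEproof}

By (d), no algorithm achieves~\eqref{eq:time} with $\kappa$ deleted unless $\mathrm{P}=\mathrm{NP}$. A smoothed polynomial approximation of $V^+$ for any of the other four classes would give $\mathrm{NP}\subseteq\mathrm{BPP}$, since one could perturb the output of the reduction at random and run it. Halving the followers' rewards and $\rho$ keeps the perturbed entries in $[-1,1]$.

\section{Example}
\label{sec:example}
\subsection{Security Example}
We solve the repeated security game of~\cite{Va20} with $T=\infty$, $\delta=0.6$ and a uniform prior on the follower's static type $y$. The leader has no private type. The entries below are (leader, follower) rewards, which we leave unscaled.
\begin{center}
\begin{tabular}{c|cc}
$y=0$&A1&A2\\\hline
D1&$(2,1)$&$(4,0)$\\
D2&$(1,0)$&$(3,2)$
\end{tabular}\qquad\qquad
\begin{tabular}{c|cc}
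$y=1$&A1&A2\\\hline
D1&$(3,2)$&$(2,0)$\\
D2&$(0,1)$&$(1,1)$
\end{tabular}
\end{center}
Write $R_y^l,R_y^f$ for the rewards under type $y$, and $E_y$ for the expected discounted sum along the play of type $y$. Every cell satisfies $R_0^l+\frac12R_0^f\le4$ and $R_1^l-\frac12R_0^f\le\frac52$. Type 0 can imitate type 1, so $E_0R_0^f\ge E_1R_0^f$ under any best response. Therefore
\[
V^+\le\tfrac12\big(4+\tfrac52\big)\tfrac1{1-\delta}=\tfrac{65}8 .
\]
To attain this bound, the leader opens with D1. If the follower opens with A1, she plays D1 forever. Otherwise she plays D1 with probability $1/6$ at each later date. It is optimal for type 1 always to play A1, and for type 0 always to play A2. The leader earns $15/2$ and $35/4$ against them, so $V^+=65/8$.

In any strong equilibrium all the inequalities above are tight. So play with type 1 is always (D1,\,A1), type 0 always plays A2, and $E_0R_0^l=35/4$. After the opening (D1,\,A2) the type is known to be 0, and the leader's continuation payoff is $(35/4-4)/\delta=95/12$. A fresh commitment to play D1 with probability $2/3$ would give her $110/12$. Thus no commitment is optimal both at the start and after every history. A recursion that makes the leader optimal at every belief cannot attain $V^+$ in this game.

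\section{Conclusion}
\label{sec:concl}
With one follower and the transitions~\eqref{eq:kernel}, the commitment problem decomposes over time once the follower's values under two nearby rewards are added to the belief. For fixed numbers of types and leader actions, this gives near-optimal commitments against exact best responses in smoothed polynomial time. With two followers the problem is NP-hard even after perturbation. The degree of our polynomial is large, and we have not tried to optimize it. We leave open whether some form of the result survives when one player's type drives the other's transitions.

\appendices
\section{Part 1: Follower}
\label{app:follower}
Write $ho$ for the history $h$ extended by the outcome $o$. An \emph{$e$-tree} assigns to each public history $h$ a point $z_h=(\pi_h,w_h^1,w_h^2)\in\cZ$ and a prescription $\gamma_h$. For each $h$ of date at most $T$ with last state $s$, the plan $(\gamma_h,(z_{ho})_o)$ must have error at most $e$ at $(s,z_h)$. If $T<\infty$, we also require $w_h^k=0$ at date $T+1$. The root is $z_{h_1}$. The tree \emph{induces} the strategy $\sigma(a|h,x_{1:t})=\gamma_h(a|x_t)$.

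\begin{lemma}
\label{lem:complete}
For every leader strategy $\sigma$ there is a $0$-tree with $\pi_{h_1}=\pi_1$ and $\langle\phi_1,w_{h_1}^k\rangle=W(r^k;\sigma)$ for $k=1,2$.
\end{lemma}
\begin{IEEEproof}
Define $\mu_h\in\Delta(\cX^t)$ recursively. Let $\mu_{h_1}=\pi_1$ and $p_h(a)=\sum_{x_{1:t}}\mu_h(x_{1:t})\sigma(a|h,x_{1:t})$. For $o=(a,b,s')$ let
\begin{equation}
p_h(a)\,\mu_{ho}(x_{1:t+1})=\mu_h(x_{1:t})\,\sigma(a|h,x_{1:t})\,Q^l(x_{t+1}|s,x_t,a,b),\label{eq:mu}
\end{equation}
with $\mu_{ho}$ arbitrary if $p_h(a)=0$. Let $\pi_h$ be the marginal of $x_t$ under $\mu_h$. Let $\gamma_h(a|x)$ be the probability of $a$ given $x_t=x$ under $\mu_h$ and $\sigma$, chosen arbitrarily if $\pi_h(x)=0$. Summing~\eqref{eq:mu} over $x_{1:t}$ gives~\eqref{eq:bayes} with $e=0$.

By~\eqref{eq:kernel}, the probability of $(h,x_{1:t},y_{1:t})$ under $(\sigma,\tau)$ is a product of two factors. One collects $\pi_1$, $\sigma$ and $Q^l$, and is proportional to $\mu_h(x_{1:t})$. The other collects $\phi_1$, $\tau$ and $Q^f$, and does not involve $x_{1:t}$. So for every $\tau$, the law of $x_{1:t}$ given any $(h,y_{1:t})$ of positive probability is $\mu_h$.

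The follower therefore faces a Markov decision process with state $(h,y)$. Action $b$ earns $\sum_{x,a}\pi_h(x)\gamma_h(a|x)r^k(s,x,y,a,b)$ and leads to $(ho,y')$ with probability $p_h(a)Q^f(s',y'|s,y,a,b)$. Let $w_h^k(y)$ be its optimal value. It lies in $[-2H,2H]$, satisfies~\eqref{eq:bellman} with $e=0$, and averages to $W(r^k;\sigma)$ at the root.
\end{IEEEproof}

In an inexact tree, $\pi_h$ may be far from the true posterior after a rare action. The next lemma shows that this does no harm.

\begin{lemma}
\label{lem:sound}
If $\sigma$ is induced by an $e$-tree, then for $k=1,2$,
\[
\big|W(r^k;\sigma)-\langle\phi_1,w_{h_1}^k\rangle\big|\le3|\cA|H^2e+2H\|\pi_{h_1}-\pi_1\|_1 .
\]
\end{lemma}
\begin{IEEEproof}
Fix $k$ and a follower strategy $\tau$. Let $U_h(x,y_{1:t})$ be the expected reward under $r^k$ from date $t$ on, discounted to date $t$, when $(\sigma,\tau)$ is started at $h$, $x_t=x$ and $y_{1:t}$. This is well defined because $\sigma$ ignores earlier types, and $|U_h|\le2H$. Put $\bar U_h(y_{1:t})=\sum_x\pi_h(x)U_h(x,y_{1:t})$. With $\nu$, $p$, $f$ and $q^k$ computed from the plan at $h$,
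\begin{align*}
\bar U_h(y_{1:t})=\sum_b\tau(b|h,y_{1:t})\Big\{&\sum_{x,a}\nu(x,a)r^k(s,x,y_t,a,b)\\
&+\delta\sum_{a,s',y'}Q^f(s',y'|s,y_t,a,b)\sum_{x'}f_{ab}(x')U_{ho}\big(x',(y_{1:t},y')\big)\Big\}.
\end{align*}
Replace $f_{ab}$ by $p(a)\pi_{ho}$. By~\eqref{eq:bayes} this changes the braces by at most $2|\cA|He$. They then equal $q^k(y_t,b)$ with $\bar U_{ho}$ in place of $w^k_{ho}$.

Let $D_t$ be the maximum of $\bar U_h(y_{1:t})-w_h^k(y_t)$ over all $h$ and $y_{1:t}$ of date $t$. The weights $p(a)Q^f(s',y'|s,y_t,a,b)$ sum to one, so~\eqref{eq:bellman} gives
\[
D_t\le(1+2|\cA|H)e+\delta D_{t+1}.
\]
Either $D_{T+1}=0$, or $\delta<1$ and $|D_t|\le4H$ for all $t$. In both cases $D_1\le3|\cA|H^2e$.

If $\tau$ always chooses a maximizer of $q^k(y_t,\cdot)$, the same argument bounds $w_h^k-\bar U_h$. Finally, $J(r^k;\sigma,\tau)$ differs from $\langle\phi_1,\bar U_{h_1}\rangle$ by at most $2H\|\pi_{h_1}-\pi_1\|_1$.
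\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:exact}(a)]
The forward recursion unfolds each point of $\cZ_1(s_1)$, or of $\cZ_\infty(s_1)$, into a $0$-tree. Conversely, the root of every $0$-tree lies in that set. For $T<\infty$ this follows by backward induction. For $T=\infty$ the points of the tree, grouped by last state, form a self-generating family.

The continuous function $G$ has a maximizer. By Lemma~\ref{lem:complete}, some point that is feasible in step 3 has objective $\max G$. By Lemma~\ref{lem:sound} with $e=0$, the objective at any feasible point equals $G$ of the strategy it induces.
\end{IEEEproof}

\section{Part 2: Leader}
\label{app:leader}
The following inequality underlies Molodtsov's method~\cite{Mo76,LoMo96}.

\begin{lemma}
\label{lem:tilt}
Let $r'=r+\lambda R^l$ with $\lambda>0$. Let $\tau$ and $\tau'$ be $\eta$-best responses to $\sigma$ for $r$ and $r'$ respectively. Then
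\[
J(R^l;\sigma,\tau)-\frac\eta\lambda\le\frac{W(r';\sigma)-W(r;\sigma)}\lambda\le J(R^l;\sigma,\tau')+\frac\eta\lambda .
\]
In particular, $v$ is nondecreasing on $\R$.
\end{lemma}
\begin{IEEEproof}
Since $J$ is linear in the reward,
\begin{align*}
W(r';\sigma)&\ge J(r';\sigma,\tau)\ge W(r;\sigma)-\eta+\lambda J(R^l;\sigma,\tau),\\
W(r;\sigma)&\ge J(r;\sigma,\tau')\ge W(r';\sigma)-\eta-\lambda J(R^l;\sigma,\tau').
\end{align*}
For the last claim take $\eta=0$, $r=R^f+\xi R^l$ and a pair $(\sigma,\tau)$ attaining $v(\xi)$. Then $v(\xi)\le J(R^l;\sigma,\tau')\le v(\xi+\lambda)$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:exact}(b) and (c)]
Use Lemma~\ref{lem:tilt} with $\eta=0$. The maximum over $\sigma$ of the quotient is at least the strong value for $r$. Its maximizer earns at least that maximum against every best response for $r'$, so the maximum is at most the weak value for $r'$. Applying this to the pairs~\eqref{eq:pairs} proves (b).

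Upper semicontinuity gives $\limsup_{\lambda\to0}v(\lambda)\le V^+$, so $\Phi_\lambda^+\to V^+$ by~\eqref{eq:chain}. Next fix $\sigma$ and take $\tau_\lambda\in BR(R^f-\lambda R^l;\sigma)$. Lemma~\ref{lem:tilt} gives $\Phi_\lambda^-\ge J(R^l;\sigma,\tau_\lambda)$. All limit points of $\tau_\lambda$ lie in $BR(R^f;\sigma)$, so
\[
\liminf_{\lambda\to0}\Phi_\lambda^-\ge\min_{\tau\in BR(R^f;\sigma)}J(R^l;\sigma,\tau).
\]
Taking the supremum over $\sigma$ and using~\eqref{eq:chain} gives $\Phi_\lambda^-\to V^-$.

Finally, take $\tau'_\lambda\in BR(R^f+\lambda R^l;\sigma_\lambda^+)$. Then $J(R^l;\sigma_\lambda^+,\tau'_\lambda)\ge\Phi_\lambda^+\ge V^+$. If $\sigma_\lambda^+\to\sigma$ along a sequence, pass to a subsequence on which $\tau'_\lambda\to\tau$. Then $\tau\in BR(R^f;\sigma)$ and $J(R^l;\sigma,\tau)\ge V^+$.
\end{IEEEproof}

\section{The recursion on a grid}
\label{app:grid}
\begin{lemma}
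\label{lem:grid}
Let $r^1,r^2\in[-2,2]^m$, and let $1/\eta$ be a positive integer. One can compute a strategy $\hat\sigma$ and a number $\hat G$ with
\begin{equation}
\max_\sigma G(\sigma)-\eta\le\hat G\le G(\hat\sigma)+\eta\label{eq:grid}
\end{equation}
in time $T\cdot\poly(L)\cdot(d|\cS|H/\eta)^{O(d)}$. For $T=\infty$ the factor $T$ is absent and $\hat\sigma$ is a finite automaton.
\end{lemma}
\begin{IEEEproof}
Put $N=112d^2H^3/\eta$ and $e=6dH/N$. Grid points and grid prescriptions are those whose coordinates are multiples of $1/N$. There are $N^{O(d)}$ of each.

\emph{Rounding.} Round values down, and round probability vectors by rounding their cumulative sums down. Each coordinate moves by at most $1/N$. Apply this to a point and to an exact plan at it. Then $\nu$ moves by at most $(|\cX|+|\cA|)/N\le d/N$ in $\ell_1$. Each of $p(a)$, $\pi_o$ and $f_{ab}$ moves by at most $d/N$, so the left side of~\eqref{eq:bayes} is at most $3d/N$. The bracket in $q^k$ is bounded by $4H$ and moves by at most $1/N$. So the left side of~\eqref{eq:bellman} is at most $(4dH+2)/N$. The rounded plan thus has error at most $e$.

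\emph{A test.} Suppose we are given $s$, a grid point $z$, and sets $\cC(s')$ of grid points. We describe a test that accepts whenever some grid plan with successors in these sets has error at most $e$. When it accepts, it returns such a plan with error at most $3e$.

Try every grid prescription $\gamma$. For each $o=(a,b,s')$, list the points $z_o\in\cC(s')$ that satisfy~\eqref{eq:bayes}. For fixed $b$, the vector $(q^k(y,b))_{k,y}$ is the sum over $(a,s')$ of the vectors with coordinates
\[
\sum_{x,y'}\nu(x,a)Q^f(s',y'|s,y,a,b)\big[r^k(s,x,y,a,b)+\delta w_o^k(y')\big].
\]
Each summand depends on just one successor. Compute its coordinates as integer multiples of $e'=e/(|\cA||\cS|)$, with error at most $e'$. This uses $O(\log(|\cS|N))$ digits of the rewards.

Every partial sum has $2|\cY|$ coordinates bounded by $4H+e$, so only $(|\cS|N)^{O(d)}$ partial sums can occur. Scan the pairs $(a,s')$, keeping one choice of successors for each attainable partial sum. This lists all attainable computed vectors for $b$. Each is within $e$, in every coordinate, of the true vector for any choice of successors that produces it.

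Successors for different $b$ can be chosen independently. A second scan, over $b$, therefore lists all attainable coordinatewise maxima, again with one witness each. Accept if one of them is within $2e$ of $(w^1,w^2)$ in every coordinate. The test has both stated properties and takes time $\poly(L)(|\cS|N)^{O(d)}$.

\emph{The tables.} For $T<\infty$, let $\cC_{T+1}(s)$ be the grid points with $w^1=w^2=0$. Let $\cC_t(s)$ be the grid points accepted against $\cC_{t+1}$. By induction, $\cC_t(s)$ contains the rounding of every point of $\cZ_t(s)$.

For $T=\infty$, start with all grid points in every $\cC(s)$. Test all pairs $(s,z)$ against the current sets and delete those rejected. Repeat until a pass deletes nothing, and keep the plans from that pass. There are at most $|\cS|N^{O(d)}$ passes. By induction on the passes, the roundings of points of $\cZ_\infty(s)$ are never deleted. The surviving pairs are the states of the automaton.

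\emph{The output.} Consider the points of $\cC_1(s_1)$, or of $\cC(s_1)$, whose belief is the rounding of $\pi_1$. Choose one that maximizes $\langle\phi_1,w^2-w^1\rangle$, and let $\hat G$ be the maximum. Theorem~\ref{thm:exact}(a) gives $\hat G\ge\max G-2/N$. The stored plans unfold this point into a $3e$-tree, which induces $\hat\sigma$. By Lemma~\ref{lem:sound},
\[
|G(\hat\sigma)-\hat G|\le2\big(9|\cA|H^2e+2Hd/N\big)\le112d^2H^3/N=\eta .
\]
This proves~\eqref{eq:grid}.
\end{IEEEproof}

\section{Proof of Theorem~\ref{thm:main}}
\label{app:main}
\emph{Part (a).} Let $\tau$ be an $\eta$-best response to $\hat\sigma$ for $R^f$. Lemma~\ref{lem:tilt} with $r'=R^f$, and~\eqref{eq:grid} for the first pair, give
\[
J(R^l;\hat\sigma,\tau)\ge\frac{G(\hat\sigma)-\eta}\lambda\ge\frac{\hat G^--2\eta}\lambda=\underline V .
\]
In particular $V^-\ge\underline V$. By~\eqref{eq:chain}, and~\eqref{eq:grid} for the second pair, $V^+\le\Phi_\lambda^+\le\overline V$. When the algorithm stops, $\underline V\ge\overline V-\eps\ge V^+-\eps$.

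\emph{Part (b).} By~\eqref{eq:grid}, $|\hat G^\pm-\lambda\Phi_\lambda^\pm|\le\eta$. Together with~\eqref{eq:chain} this gives
\[
\overline V-\underline V\le\Phi_\lambda^+-\Phi_\lambda^-+\tfrac58\eps\le\kappa\lambda+\tfrac58\eps .
\]
If $V^-=V^+$, the first inequality and Theorem~\ref{thm:exact}(c) show that the algorithm stops. If it stops for every $\eps$, then $V^-=V^+$ by (a).

If $\kappa<\infty$, it stops no later than the first $\lambda$ with $\kappa\lambda\le3\eps/8$. Every round therefore has $\lambda\ge\eps/(6(1+\kappa))$, and so $\eta\ge\eps^2/(48(1+\kappa))$. Summing the bound of Lemma~\ref{lem:grid} over the rounds gives~\eqref{eq:time}.

\emph{Part (c).} If $R^l=0$ then $\kappa=0$, so assume $R^l\ne0$. Regard $\kappa$ as a function of $R^f\in\R^m$. Since $v(\lambda)-v(-\lambda)$ is nondecreasing in $\lambda$, the supremum defining $\kappa$ may be taken over rational $\lambda$. As $V^+$ is upper semicontinuous, $\kappa$ is a Borel function.

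We first bound the set $\{\kappa>K\}$ on a line in direction $R^l$, using the covering argument of the Hardy--Littlewood maximal inequality. Fix $r\in\R^m$, and let $u(\xi)$ be the strong value for the follower reward $r+\xi R^l$. It takes values in $[-H,H]$ and is nondecreasing by Lemma~\ref{lem:tilt}. Let $E=\{\xi:\kappa(r+\xi R^l)>K\}$. Each $\xi\in E$ is the center of an open interval $I=(\xi-\lambda,\xi+\lambda)$ with
\[
|I|<\frac2K\big(u(\xi+\lambda)-u(\xi-\lambda)\big).
\]
Cover a compact subset of $E$ by a minimal finite family of such intervals, ordered from left to right. The odd-numbered intervals are pairwise disjoint, and so are the even-numbered ones. In each of these two families the increments of $u$ sum to at most $2H$. The total length is thus at most $8H/K$. By inner regularity, $E$ has measure at most $8H/K$.

So $\{\kappa>K\}$ meets every line in direction $R^l$ in Euclidean length at most $8H\|R^l\|_2/K$. The reward $R^f$ is uniform on a cube of side $\rho$. The projection of this cube on the hyperplane orthogonal to $R^l$ is covered by the projections of $m$ facets, one for each coordinate. The $i$th has volume $\rho^{m-1}|R^l_i|/\|R^l\|_2$. Fubini's theorem gives
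\[
\Pr(\kappa>K)\le\frac1{\rho^m}\cdot\frac{8H\|R^l\|_2}K\cdot\frac{\rho^{m-1}\|R^l\|_1}{\|R^l\|_2}\le\frac{8Hm}{\rho K}.
\]
For the last statement, put $K=8Hm/(\rho\alpha)$ and use~\eqref{eq:time} with $d\le2m$ and $|\cS|\le m$. \hfill$\blacksquare$

\section{Proofs for the converse}
\label{app:hard}
We prove Theorem~\ref{thm:hard}. The public state is the date. Unspecified rewards are zero, and types stay fixed unless stated otherwise. A perturbation of size $\rho$ changes any comparison of two payoffs of a follower by at most $2\rho T$. We use the NP-completeness of \textsc{Sat}, \textsc{Independent Set} and \textsc{Subset Product}~\cite{GaJo79}.

\subsection{Parts (a) and (b): many types}
These parts use the familiar hidden-clause construction; compare~\cite{PaTs87,ZhCo21}. Take a formula with $T$ variables and $c$ clauses. One player has a single action, and that player's type is a uniformly random clause. The other player sets variable $t$ at date $t$. When a choice first satisfies the clause, both players receive 1 and the type moves to an absorbing state with no rewards. The acting player learns nothing about the clause. So the largest possible payoff is the largest fraction of clauses that can be satisfied together.

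In (b) the leader acts, and $V^+$ equals this fraction for every $R^f$. In (a) the follower acts, and a perturbed best response falls short of it by at most $2\rho T$. With $\rho=1/(4cT)$, satisfiable formulas give $V^+\ge1-1/(2c)$ and the others give $V^+\le1-1/c$.

\subsection{Part (c): many leader actions}
Take a graph on $n$ vertices and an integer $1\le k<n$. Put $T=2$, $\theta=1/(8n^2)$ and $\rho=\theta/5$. The leader's type $x\in\{0,1\}$ equals 1 with probability $k/n$. Her actions are the vertices. At date 1 the follower may
\begin{itemize}
\item accept, which pays him $\theta$ and pays the leader 1;
\item challenge a vertex $i$, which pays him $\mathbf 1\{a=i\}-1/n$;
\item challenge an edge $\{i,j\}$, which pays him $\mathbf 1\{x=1,\ a\in\{i,j\}\}-1/n$.
\end{itemize}
At date 2 two of his actions are read as the guesses 0 and 1. Both players receive 1 if he guesses $x$.

Suppose there is an independent set of size $k$. The leader plays uniformly on it if $x=1$, and uniformly on its complement if $x=0$. Every challenge has expected reward at most 0, and $\theta>4\rho$. So the follower accepts and then guesses correctly, and $V^+=2$.

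Conversely, suppose $V^+>2-\theta$. A best response is a mixture of pure best responses, so we may take a strong equilibrium in which the follower's strategy is pure. He accepts, and then fails to guess $x$ with probability less than $\theta$. Let $\nu$ be the law of $(x,a_1)$ and $p$ the law of $a_1$. He could switch to a challenge and keep his guessing rule, so no challenge pays more than $\theta+4\rho\le2\theta$. Hence $p(i)\le1/n+2\theta$ for all $i$, and therefore $p(i)\ge1/n-2n\theta$. Also $\nu(1,i)+\nu(1,j)\le1/n+2\theta$ on every edge.

Let $I$ be the set of vertices after which he guesses 1. Then
\[
k/n<|I|(1/n+2\theta)+\theta<(|I|+1)/n,
\]
so $|I|\ge k$. Distinct $i,j\in I$ satisfy $\nu(1,i)+\nu(1,j)>2/n-4n\theta-\theta>1/n+2\theta$. Hence $I$ is independent.

\subsection{Part (d): no perturbation}
\textsc{Subset Product} asks whether some subfamily of the integers $c_1,\dots,c_n\ge2$ has a given product $P_0\ge1$. Let $C=\prod_tc_t$. The leader's types are $1$, $2$ and an absorbing type $\dagger$. Types 1 and 2 have initial probabilities $P_0^2/(P_0^2+C)$ and $C/(P_0^2+C)$. At date $t\le n$ the follower chooses $b_t\in\{1,2\}$. If the type equals $b_t$, it becomes $\dagger$ with probability $1-1/c_t$.

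Let $P=\prod_{t:b_t=1}c_t$. After these dates, the type differs from $\dagger$ with probability
\[
\psi=\frac{P_0^2/P+P}{P_0^2+C}=\frac{2P_0}{P_0^2+C}+\frac{(P-P_0)^2}{P(P_0^2+C)} .
\]
Put $g=1/(C(P_0^2+C))\le1/6$ and $\bar\psi=2P_0/(P_0^2+C)+g/2$. Then
\begin{equation}
\psi=\bar\psi-g/2\ \text{ if }P=P_0,\qquad\psi\ge\bar\psi+g/2\ \text{ otherwise}.\label{eq:psi}
\end{equation}
The second case occurs for $P=1$ or for $P=C$, so $0<\bar\psi<1$.

At date $T=n+1$, action 1 pays the follower $\mathbf 1\{x=\dagger\}$ and pays the leader 1. Action 2 pays the follower $1-\bar\psi$. By~\eqref{eq:psi}, every best response ends with action 1 on a yes-instance and with action 2 on a no-instance. So $V^+$ is 1 or 0 accordingly.

\subsection{Part (e): two followers}
Noise destroys the exponentially small margin in (d), because it moves the follower's indifference point. We now let the followers steer the belief to that point, wherever the noise has put it.

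\emph{Transitions.} Add two types $+$ and $-$. With probability $1/4$ the initial type is drawn as in (d), and otherwise it is $-$. Let $n'=\lceil\log_2(6/g)\rceil$, $T=n+n'+2$ and $\rho=1/(100T)$, so that $2\rho T=1/50$. The followers choose $b^1,b^2\in\{1,2\}$.
\begin{itemize}
\item At dates $1,\dots,n$, action $b^1$ moves the types $1$ and $2$ as in (d).
\item At each of the next $n'$ dates, a type in $\{+,-\}$ is reset with probability $1/2$. It is reset to $+$ if $b^1=1$ and to $-$ if $b^1=2$.
\item At date $T-1$, if $b^2=1$, type $\dagger$ becomes $+$ and types $1,2$ become $-$. If $b^2=2$, each of these three types becomes $+$ with probability $1-\bar\psi$ and $-$ otherwise.
\end{itemize}
Let $\omega$ be the probability of $+$ after the reset dates, given initial type $-$. The actions at those dates are the binary digits of $\omega$, so it can be any multiple of $2^{-n'}$ in $[0,1)$. According as $b^2_{T-1}$ is 1 or 2, the probability of $+$ at date $T$ is
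\[
\beta_1=\frac{1-\psi+3\omega}4\qquad\text{or}\qquad\beta_2=\frac{1-\bar\psi+3\omega}4 .
\]

\emph{Rewards.} At dates up to $T-2$ both followers receive $\mathbf 1\{b^1=b^2\}$. At date $T-1$ the leader receives $\mathbf 1\{b^2=1\}$ and follower 2 receives $\frac18\mathbf 1\{b^2=2\}$. At date $T$ follower 1 receives $\frac14$ if $(b^1,x)$ is $(1,+)$ or $(2,-)$, and follower 2 receives $\frac14\mathbf 1\{b^1=1\}+\frac18\mathbf 1\{b^2=1\}$.

Fix any perturbation. At date $T$, action 1 is strictly dominant for follower 2. Follower 1's gain from action 1 over action 2 is then an affine function of the probability $\beta$ of $+$. It is within $1/50$ of $-1/4$ at $\beta=0$, and within $1/50$ of $1/4$ at $\beta=1$. So it is strictly increasing, with a zero $\beta^*\in[0.46,0.54]$. The threshold $\beta^*$ is the same after every history.

\emph{No-instances.} By~\eqref{eq:psi}, $\beta_1<\beta_2$ after every history. Hence, for either value of $b^1_{T-1}$, follower 1 is no more likely to play 1 at date $T$ after $b^2_{T-1}=1$ than after $b^2_{T-1}=2$. Follower 2 therefore loses at least $1/8-1/50$ by choosing 1 at date $T-1$. He never does so in equilibrium, and $V^+=0$.

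\emph{Yes-instances.} Choose the first $n$ actions so that $P=P_0$. Then $\beta_1=\beta_2+g/8$. As $\omega$ increases, $\beta_2$ runs from below $1/4$ to above $0.54$, in steps of size $\frac342^{-n'}\le g/8$. The largest $\omega$ with $\beta_2\le\beta^*$ thus gives
\[
\beta_2\le\beta^*<\beta_1 .
\]
This fixes a sequence of $T-2$ actions. Let both followers play it, regardless of earlier deviations.

If nobody has deviated by date $T-2$, they continue as follows. At date $T$, follower 2 plays 1, and follower 1 plays 1 exactly when $b^2_{T-1}=1$. This is optimal by the last display. At date $T-1$, follower 2 plays 1, which gains him at least $1/4-1/8-1/50>0$, and follower 1 plays a best reply. After any other history of the first $T-2$ dates, they play an arbitrary subgame-perfect equilibrium of the last two dates.

A single deviation at a date up to $T-2$ loses 1 at once. It gains at most $1/2$ from the last two dates and $1/50$ from the perturbation. By the one-shot deviation principle the profile is subgame perfect, and so $V^+=1$. All the numbers in the construction have polynomially many bits. \hfill$\blacksquare$

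\end{document}
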